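\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thm-restate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bs}{\bar{s}}
\newcommand{\bb}{\boldsymbol{\beta}}

\title{A Short Convergence Proof for \\ Spectral-Risk Safe Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral-risk-constrained policy optimization (SRCPO), due to Kim et al., is a safe reinforcement learning algorithm whose main theorem states that its policy update reaches a global optimum in the tabular setting.
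However, the known proof is long, since it estimates the one-step policy improvement from above and below for each of two kinds of update.
We give a short, self-contained proof that does not estimate this improvement at all.
One Taylor expansion yields an identity for a Kullback--Leibler (KL) potential that covers both kinds of update, and the theorem is read off from this identity.
Under the original assumptions, the proof gives convergence of the entire sequence of policies at every state visited by the limit, whereas the earlier estimates directly control only a subsequence.
An example shows that convergence can fail at the remaining states.
\end{abstract}

\section{Introduction}

Risk-constrained reinforcement learning (RCRL) maximizes a reward while limiting the upper tails of cost distributions.
The tails are commonly measured by spectral risk measures \citep{acerbi2002}, a family that contains conditional value at risk (CVaR).
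\citet{kim2024} proposed SRCPO for such constraints.
It separates RCRL into an \emph{inner problem} over policies and an \emph{outer problem} over dual variables.
Their main result \citep[Theorem~5.3]{kim2024} states that a switching natural policy gradient rule solves the inner problem, and their guarantee for the outer problem is deduced from it.

Most of the original proof is spent on the normalizing constant of the softmax update.
The improvement between consecutive policies is bounded above through a total variation estimate and below through the normalizer, and the result is transferred to another initial state distribution.
This is done once for feasible iterates and again for infeasible ones.
The argument ends by showing that the optimality gaps of the feasible iterates, weighted by the learning rates, have a finite sum while the weights do not.
By itself, this makes only the \emph{lower} limit of the gaps zero, so a further step is needed for convergence.

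In this paper, we replace these estimates with one observation.
Advantages have mean zero, so the logarithm of the normalizer is of second order in the learning rate.
The auxiliary terms of the update rule are also of second order, and all such terms are summable.
What remains is a single identity, which also supplies the further step.
The paper makes the following contributions:
\begin{itemize}
\item We give a short proof of the main theorem for all admissible weights and all Robbins--Monro learning rates, without using any result of \citep{kim2024}.
\item We obtain convergence of the whole sequence, infeasible iterates included, and show that it cannot be extended to states that the limit policy avoids.
\item We do not need densities for the returns or differentiability of the dual variables, so the piecewise linear dual variables used by SRCPO are covered directly.
\end{itemize}

\section{Related Work}

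Convergence analyses in safe RL can be grouped by the treatment of the constraints and by the treatment of the softmax normalizer.
Regarding constraints, Lagrangian methods have guarantees for averaged iterates \citep{ding2020} and, after regularization, for the last iterate; see \citet{lu2026} and the references there.
Primal methods instead alternate between the objective and the violated constraints, an idea due to \citet{polyak1967}.
CRPO \citep{xu2021} is of this type and has a guarantee for a randomly selected iterate.
The update rule of SRCPO extends it to risk constraints, using the dual representation in \citet{bauerle2021}.
\citet{ren2026} give a related reduction to expected costs for finite horizons.

Regarding the normalizer, \citet{kim2024} follow \citet{xu2021} and the tabular analysis of \citet{agarwal2021}, which go through a policy improvement bound.
The alternative is a direct second-order bound.
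It is classical for exponential weights \citep{freund1997}, and it underlies both the work of \citet{evendar2009} and the natural policy gradient regret lemma of \citet{agarwal2021}.
We take this route.
Our last step, which centers the potential at a limit point of the iterates, is the standard quasi-Fej\'er argument, as used by \citet{doan2019} for convex mirror descent.
Lemma~\ref{lem:value} reproves Lemma~5.1 and Theorem~5.2 of \citep{kim2024}, in the form we need, by the telescoping of \citet{kakade2002}.
Lemma~\ref{lem:npg} is the usual softmax computation \citep{agarwal2021}.
Thus the individual tools are known, and our contribution is the short and complete proof assembled from them.

\section{Backgrounds}

\subsection{Constrained Markov Decision Processes}

Let $S$ and $A$ be finite state and action spaces, $P$ a transition model, $\rho$ an initial distribution, and $\gamma\in(0,1)$ a discount factor.
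A reward $R$ and nonnegative costs $C_1,\dots,C_N$ are functions on $S\times A\times S$.
A trajectory has the return $G_R:=\sum_{k\ge0}\gamma^kR(s_k,a_k,s_{k+1})$, and $G_{C_i}$ is defined in the same way.
We use $k$ for time within a trajectory and $t$ for iterations of the algorithm.

\subsection{Spectral Risk Measures}

Given a spectrum $\sigma$, that is, a nondecreasing probability density on $[0,1]$, and a nondecreasing convex function $g:\mathbb{R}\to\mathbb{R}$ with convex conjugate $g^*$, the \emph{sub-risk measure} is
\begin{equation*}
\mathcal{R}^g_\sigma(X):=\E[g(X)]+\int_0^1 g^*(\sigma(u))\,du .
\end{equation*}
Its infimum over the dual variable $g$ is the spectral risk measure of $X$ \citep{bauerle2021}.
This fact motivates the problem but is not used in our proofs.
We take the integral to be finite, since otherwise no constraint on $\mathcal{R}^g_\sigma$ can be met.

\subsection{Augmented State Spaces}

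The augmented state at time $k$ is $\bs_k:=(s_k,\{e_{i,k}\}_{i=1}^N,b_k)$, where
\begin{equation*}
b_k:=\gamma^k,\qquad b_ke_{i,k}:=\sum\nolimits_{j<k}\gamma^jC_i(s_j,a_j,s_{j+1}).
\end{equation*}
Let $\bar S$ be the countable set of augmented states reachable from $\rho$.
A policy $\pi$ assigns an action distribution to each $\bs\in\bar S$.
By a diagonal argument, every sequence of policies has a pointwise convergent subsequence.
We write $\E^\pi$ for expectation over trajectories of $\pi$ and set $d^\pi(\bs):=(1-\gamma)\sum_k\gamma^k\mathbb{P}^\pi(\bs_k=\bs)$.
The symbol $\E_{d^\pi,\pi}$ denotes expectation over $\bs\sim d^\pi$ and $a\sim\pi(\cdot|\bs)$.

\section{Inner Problem: Convergence from a Single Identity}

In this section, we fix dual variables $g_1,\dots,g_N$ and thresholds $d_1,\dots,d_N$ and consider
\begin{equation}
\label{eq:inner}
\max_\pi\; J_R(\pi)\quad\mathbf{s.t.}\quad J_{C_i}(\pi)\le d_i\;\;\forall i,
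\end{equation}
where $J_R(\pi):=\E^\pi[G_R]$ and $J_{C_i}(\pi)$ is the value of $\mathcal{R}^{g_i}_{\sigma_i}(G_{C_i})$ under $\pi$.
We first collect the properties of the advantage functions, then recall the update rule, and finally state the identity and the theorem.

\subsection{Risk Value Functions}

For $\bs=(s,\{e_i\}_{i=1}^N,b)$, let $Z^\pi_R(\bs,a)$ and $Z^\pi_{C_i}(\bs,a)$ be the random discounted returns obtained by starting at $\bs$, taking $a$, and then following $\pi$.
Set
\begin{equation*}
Q^\pi_{J_R}(\bs,a):=b\,\E[Z_R^\pi(\bs,a)],\qquad
Q^\pi_{J_{C_i}}(\bs,a):=\E\big[g_i\big(be_i+bZ^\pi_{C_i}(\bs,a)\big)\big].
\end{equation*}
For $J\in\{J_R,J_{C_1},\dots,J_{C_N}\}$, define
\begin{equation*}
A_J^\pi(\bs,a):=\Big(Q_J^\pi(\bs,a)-\sum\nolimits_{a'}\pi(a'|\bs)Q_J^\pi(\bs,a')\Big)\Big/b .
\end{equation*}
These are the ordinary reward advantage and the risk advantages of \citep{kim2024}.
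We extend $A_J^\pi$ linearly to linear combinations of these functions $J$.

\begin{restatable}{lemma}{LemValue}
\label{lem:value}
Each $J\in\{J_R,J_{C_1},\dots,J_{C_N}\}$ is bounded and is continuous under pointwise convergence of policies.
The advantages $A_J^\pi(\bs,a)$ are bounded uniformly in $\pi$, $\bs$, and $a$, and any two policies satisfy
\begin{equation}
\label{eq:pd}
J(\pi')-J(\pi)=\E_{d^{\pi'},\pi'}[A_J^\pi(\bs,a)]/(1-\gamma).
\end{equation}
\end{restatable}
All proofs for this section and the next are given in Appendix~\ref{sec:proofs}.

\subsection{Policy Update Rule}

Let $\pi_\theta(a|\bs)\propto\exp\theta(\bs,a)$, let $\theta_0$ be bounded, and write $\pi_t:=\pi_{\theta_t}$.
Let $\cN$ be the set of iterations at which $\pi_t$ satisfies all constraints.
The rule of \citet{kim2024} is
\begin{equation}
\label{eq:update}
\theta_{t+1}=\theta_t+\alpha_tF^\dagger(\theta_t)\nabla_\theta L_t(\pi_\theta)\big|_{\theta=\theta_t},\qquad
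L_t:=\begin{cases}
J_R-\alpha_t\sum_i\lambda_{t,i}J_{C_i}&t\in\cN,\\
\alpha_t\nu_tJ_R-\sum_i\lambda_{t,i}J_{C_i}&t\notin\cN.
\end{cases}
\end{equation}
Here $F(\theta):=\E_{d^{\pi_\theta},\pi_\theta}[\nabla_\theta\log\pi_\theta\,\nabla_\theta\log\pi_\theta^\top]$ is the Fisher matrix, which has one block per state, and $F^\dagger$ is its blockwise pseudo-inverse.
The weights $\nu_t,\lambda_{t,i}\in[0,\lambda_{\max}]$ are arbitrary, except that for $t\notin\cN$ the $\lambda_{t,i}$ sum to one and vanish on the constraints that $\pi_t$ satisfies.
The learning rates $\alpha_t>0$ obey the Robbins--Monro condition $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.

\begin{restatable}{lemma}{LemNPG}
\label{lem:npg}
Rule \eqref{eq:update} gives $\pi_{t+1}(a|\bs)\propto\pi_t(a|\bs)e^{u_t(\bs,a)}$, where $u_t:=\alpha_tA^{\pi_t}_{L_t}/(1-\gamma)$.
\end{restatable}

\subsection{Convergence Analysis}

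The theorem of \citep{kim2024} is stated for a finite augmented state space.
Since $b_k$ takes infinitely many values, finiteness presupposes that some states are identified.
To include every such identification, we call the setting \emph{tabular} if $\bar S$ has a finite partition, independent of $t$, such that $\pi_t(\cdot|\bs)$ depends only on the cell of $\bs$.
A finite state space satisfies this trivially.
By Lemma~\ref{lem:npg}, it also holds for $\theta_0=0$ in two familiar cases.
The first is a task that enters an absorbing state without rewards or costs within a bounded time, where the absorbed states form one cell.
The second is a task with expectation constraints, $g_i(x)=x$, where the cells are indexed by $S$.

For any policy $\pi$, we define a potential and a gap:
\begin{equation*}
D_t(\pi):=\sum_{\bs}d^\pi(\bs)\,D_{\mathrm{KL}}\big(\pi(\cdot|\bs)\,\|\,\pi_t(\cdot|\bs)\big),\qquad
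\Delta_t(\pi):=\begin{cases}
J_R(\pi)-J_R(\pi_t)&t\in\cN,\\
\sum_i\lambda_{t,i}\big(J_{C_i}(\pi_t)-J_{C_i}(\pi)\big)&t\notin\cN.
\end{cases}
\end{equation*}

\begin{restatable}{lemma}{LemKey}
\label{lem:key}
For every policy $\pi$, the potential $D_t(\pi)$ is finite, and
\begin{equation}
\label{eq:key}
D_t(\pi)-D_{t+1}(\pi)=\alpha_t\Delta_t(\pi)+O(\alpha_t^2),
\end{equation}
where the implied constant does not depend on $t$ or $\pi$.
\end{restatable}

We use this identity three times.
A strictly feasible policy shows that feasible iterations carry infinite total weight.
An optimal policy then yields an optimal limit point.
Finally, the limit point itself shows that the whole sequence converges.

\begin{restatable}{theorem}{ThmMain}
\label{thm:main}
Suppose that some policy $\pi_f$ satisfies $J_{C_i}(\pi_f)\le d_i-\eta$ for all $i$, where $\eta>0$.
In the tabular setting, the iterates of \eqref{eq:update} converge to an optimal policy $\pi^*$ of \eqref{eq:inner}, in the sense that
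\begin{equation*}
\pi_t(\cdot|\bs)\to\pi^*(\cdot|\bs)\quad\text{whenever } d^{\pi^*}(\bs)>0 .
\end{equation*}
Moreover, every limit point of $(\pi_t)$ is optimal, $J_R(\pi_t)\to J_R(\pi^*)$, and $J_{C_i}(\pi_t)\to J_{C_i}(\pi^*)\le d_i$ for all $i$.
\end{restatable}

This is Theorem~5.3 of \citep{kim2024} with the mode of convergence made explicit.
In particular, it contains the conclusion drawn at the end of the proof there, that $J_R(\pi_t)\to J_R(\pi^*)$ along $\cN$.
States with $d^{\pi^*}(\bs)=0$ have no effect on the trajectories of $\pi^*$, and Appendix~\ref{sec:example} shows that the iterates need not converge at them.

\section{Outer Problem: Convergence of the Sampler}

In this section, we deduce the guarantee for the outer problem \citep[Theorem~6.3]{kim2024}.
Let $\cB$ be a finite set indexing the dual variables.
For $\bb\in\cB$, let $J_{C_i}(\pi;\bb)$ be the constraint functions, $\pi_{\bb,t}$ the iterates of \eqref{eq:update}, and $v(\bb)$ the optimal value of \eqref{eq:inner}, with $v(\bb)=-\infty$ if the problem is infeasible.
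Let $v^*:=\max_{\bb}v(\bb)$ and let $\cB^*$ be the set of maximizers.
SRCPO scores a dual variable by
\begin{equation*}
J(\pi;\bb):=J_R(\pi)-K\sum\nolimits_i\big(J_{C_i}(\pi;\bb)-d_i\big)_+ .
\end{equation*}
It updates a softmax \emph{sampler} $\xi_t$ on $\cB$ by a natural gradient ascent step of fixed size $\alpha>0$ on $\E_{\bb\sim\xi}[J(\pi_{\bb,t};\bb)]$.

\begin{restatable}{corollary}{CorOuter}
\label{cor:outer}
Suppose that the assumptions of Theorem~\ref{thm:main} hold for some $\bb^*\in\cB^*$.
If $\max_\pi J(\pi;\bb)<v^*$ for every $\bb\notin\cB^*$, which is true for all sufficiently large $K$, then $\xi_t(\cB^*)\to1$.
\end{restatable}
The condition on $K$ is implied by the exact penalty property $\max_\pi J(\pi;\bb)=v(\bb)$ used in \citep{kim2024}.

\section{Conclusions and Limitations}

We have derived the main convergence theorem of SRCPO from one identity for a KL potential.
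The proof needs no policy improvement bound, no total variation estimate between consecutive policies, and no change of initial distribution, and it treats both kinds of update together.
Like the original theorem, it assumes exact gradients and gives no rate for the last iterate.
The tabular assumption enters only in the final step.
Without it, we still obtain the two summability statements derived in \citep{kim2024} and an optimal limit point, but we do not claim convergence of the whole sequence.

\appendix

\section{Proofs}
\label{sec:proofs}

\LemValue*
\begin{proof}
Up to an additive constant, $J(\pi)=\E^\pi[X]$, where $X$ is $G_R$ or $g_i(G_{C_i})$.
A convex function on $\mathbb{R}$ is Lipschitz on bounded intervals.
Hence $X$ is bounded, and for some constant $c$ it varies by at most $c\gamma^k$ over trajectories that share the history $h_k=(s_0,a_0,\dots,s_k)$.
Let $M_k:=\E^\pi[X\,|\,h_k]$, defined for every history by following $\pi$ afterwards, so that $|M_k-X|\le c\gamma^k$.
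By the definition of the advantage,
\begin{equation*}
\gamma^kA_J^\pi(\bs_k,a_k)=\E^\pi[X\,|\,h_k,a_k]-M_k=\E[M_{k+1}-M_k\,|\,h_k,a_k],
\end{equation*}
where for $J_R$ the rewards already collected cancel.
This gives $|A_J^\pi|\le c$.
The last expectation involves only the transition model, so we can average under $\pi'$ and telescope:
\begin{equation*}
\sum\nolimits_{k<n}\gamma^k\,\E^{\pi'}[A_J^\pi(\bs_k,a_k)]=\E^{\pi'}[M_n]-\E^\pi[X].
\end{equation*}
As $n\to\infty$, $\E^{\pi'}[M_n]\to\E^{\pi'}[X]$ uniformly in $\pi'$.
This proves \eqref{eq:pd}.
It also proves continuity, since $\E^{\pi'}[M_n]$ is a polynomial in finitely many of the probabilities $\pi'(a|\bs)$.
\end{proof}

\LemNPG*
\begin{proof}
Let $\pi=\pi_\theta$, and let $\pi'$ be obtained by changing $\theta$ at a single state $\bs$.
Advantages have mean zero under $\pi$, so \eqref{eq:pd} becomes
\begin{equation*}
(1-\gamma)\big(J(\pi')-J(\pi)\big)=d^{\pi'}(\bs)\sum\nolimits_a\big(\pi'(a|\bs)-\pi(a|\bs)\big)A_J^\pi(\bs,a).
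\end{equation*}
Since $d^{\pi'}(\bs)$ is continuous in $\pi'$, we get $\partial J/\partial\theta(\bs,a)=d^\pi(\bs)\pi(a|\bs)A_J^\pi(\bs,a)/(1-\gamma)$.
The Fisher matrix of the softmax acts by
\begin{equation*}
(Fw)(\bs,a)=d^\pi(\bs)\pi(a|\bs)\Big(w(\bs,a)-\sum\nolimits_{a'}\pi(a'|\bs)w(\bs,a')\Big).
\end{equation*}
Thus $\nabla J=FA_J^\pi/(1-\gamma)$, and $F^\dagger\nabla J$ differs from $A_J^\pi/(1-\gamma)$ by an element of the kernel of $F$.
As $d^\pi$ and $\pi$ are positive, this element depends only on the state and does not affect the softmax.
The claim follows by linearity in $J$.
\end{proof}

\LemKey*
\begin{proof}
The learning rates, weights, and advantages are bounded, so $u_t=O(\alpha_t)$ uniformly.
Together with the boundedness of $\theta_0$, this makes each $\log\pi_t$ bounded and each $D_t(\pi)$ finite.
Since $\sum_a\pi_t(a|\bs)u_t(\bs,a)=0$ and $0\le e^x-1-x=O(x^2)$ for bounded $x$,
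\begin{equation*}
1\le\sum\nolimits_a\pi_t(a|\bs)e^{u_t(\bs,a)}\le1+O(\alpha_t^2).
\end{equation*}
Hence $\log(\pi_{t+1}/\pi_t)=u_t+O(\alpha_t^2)$, and \eqref{eq:pd} gives
\begin{equation*}
D_t(\pi)-D_{t+1}(\pi)=\E_{d^\pi,\pi}\big[\log(\pi_{t+1}/\pi_t)\big]=\alpha_t\big(L_t(\pi)-L_t(\pi_t)\big)+O(\alpha_t^2).
\end{equation*}
Finally, $L_t(\pi)-L_t(\pi_t)=\Delta_t(\pi)+O(\alpha_t)$ by the definition of $L_t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\ThmMain*
\begin{proof}
Summing \eqref{eq:key} and using $\sum_t\alpha_t^2<\infty$, we find that for every policy $\pi$,
\begin{equation}
\label{eq:sum}
D_T(\pi)+\sum\nolimits_{t<T}\alpha_t\Delta_t(\pi)\quad\text{has a finite limit as }T\to\infty .
\end{equation}
Since $D_T\ge0$, the partial sums in \eqref{eq:sum} are bounded above.

\textbf{Step 1: The strictly feasible policy.}
For $t\notin\cN$, the weights $\lambda_{t,i}$ form a distribution on violated constraints, so $\Delta_t(\pi_f)\ge\eta$.
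For $t\in\cN$, $\Delta_t(\pi_f)$ is bounded.
If $\sum_{t\in\cN}\alpha_t$ were finite, the partial sums for $\pi_f$ would tend to $+\infty$.
Therefore $\sum_{t\in\cN}\alpha_t=\infty$.

\textbf{Step 2: An optimal policy.}
Optimal policies exist by compactness and continuity.
For every optimal $\hat\pi$, we have $\Delta_t(\hat\pi)\ge0$ for all $t$, by optimality when $t\in\cN$ and by feasibility when $t\notin\cN$.
Hence $\sum_t\alpha_t\Delta_t(\hat\pi)$ converges, and by \eqref{eq:sum} so does $D_T(\hat\pi)$.
In particular,
\begin{equation*}
\sum\nolimits_{t\in\cN}\alpha_t\big(J_R(\hat\pi)-J_R(\pi_t)\big)<\infty .
\end{equation*}
By Step 1, $J_R(\pi_t)\to J_R(\hat\pi)$ along a subsequence of $\cN$.
A further subsequence $\pi_{t_n}$ converges pointwise to a policy $\pi^*$, which is feasible and optimal by continuity.

\textbf{Step 3: The limit point.}
By Step 2 with $\hat\pi=\pi^*$, the sequence $D_t(\pi^*)$ converges.
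In the tabular setting, $\pi^*$ and all $\pi_t$ are constant on cells, so $D_t(\pi^*)$ is a fixed weighted sum of finitely many KL divergences.
Each of them tends to zero along $t_n$.
Therefore $D_t(\pi^*)\to0$, and Pinsker's inequality gives $\pi_t(\cdot|\bs)\to\pi^*(\cdot|\bs)$ whenever $d^{\pi^*}(\bs)>0$.

Every limit point of $(\pi_t)$ thus agrees with $\pi^*$ at all states that $\pi^*$ visits.
It therefore has the same trajectory distribution and the same values of $J_R$ and $J_{C_i}$.
The remaining claims follow by compactness and continuity.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:outer}}

\CorOuter*
\begin{proof}
Fix $\bb\notin\cB^*$.
The compact sets $\{\pi:J(\pi;\bb)\ge v^*\}$ decrease as $K$ grows.
A policy in all of them would be feasible with reward at least $v^*>v(\bb)$, so they are empty for large $K$.
As $\cB$ is finite, the condition holds for all sufficiently large $K$.

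The Fisher matrix computation of Lemma~\ref{lem:npg}, with a single state, gives $\xi_{t+1}(\bb)\propto\xi_t(\bb)\exp(\alpha J(\pi_{\bb,t};\bb))$.
Theorem~\ref{thm:main} gives $J(\pi_{\bb^*,t};\bb^*)\to v^*$.
Hence the increments of $\log(\xi_t(\bb)/\xi_t(\bb^*))$ are eventually below a negative constant, and $\xi_t(\bb)\to0$.
\end{proof}

\section{Behavior at Unvisited States}
\label{sec:example}

In this section, we show that the condition $d^{\pi^*}(\bs)>0$ cannot be removed from Theorem~\ref{thm:main}.
The proofs above do not depend on this example.

\begin{proposition}
There is an instance satisfying the assumptions of Theorem~\ref{thm:main} in which $\pi_t(\cdot|\bs)$ has no limit at a reachable state $\bs$.
\end{proposition}
\begin{proof}
Take three actions and two constraints with $g_i(x)=x$, $\sigma_i\equiv1$, and $d_i=1/2$.
At the initial state, actions $1,2,3$ have rewards $0,1,-3$ and cost vectors $(0,0),(1,1),(1,1)$.
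Action $3$ leads to a state $z$, where the rewards are zero and the cost vectors are $(1,0),(0,1),(0,0)$.
All other transitions lead to an absorbing state without rewards or costs.
Choosing action $1$ is strictly feasible.
Set $\theta_0=0$ and $\nu_t=0$, and set $\lambda_{t,i}=0$ for $t\in\cN$.

Let $p_1,p_2,p_3$ be the action probabilities of $\pi_t$ at the initial state.
Then $J_{C_i}(\pi_t)=p_2+p_3+\gamma p_3\pi_t(i|z)$, so
\begin{equation}
\label{eq:example}
p_2-p_1<2J_{C_i}(\pi_t)-1\le p_2-p_1+3p_3\qquad(i=1,2).
\end{equation}
Write $\tau_t:=\alpha_t/(1-\gamma)$ and $y_t:=\log(p_2/p_1)$.
By Lemma~\ref{lem:npg}, a step with $t\in\cN$ raises $y_t$ by $\tau_t$ and lowers $\log(p_3/p_2)$ by $4\tau_t$.
Any other step lowers $y_t$ by $\tau_t$ and does not raise $\log(p_3/p_2)$, whatever the weights.
We choose $\tau_t\in\{1/(t+1),2/(t+1)\}$ so that $|y_{t+1}|\ge1/(2t+2)$.
This is possible because the two candidates for $y_{t+1}$ differ by $1/(t+1)$, and the Robbins--Monro condition holds.

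Since $p_3\le p_2$, \eqref{eq:example} shows that $t\notin\cN$ if $y_t\ge0$ and that $t\in\cN$ if $y_t\le-\log4$.
Thus $y_t$ is bounded.
The sums of $\tau_j$ over feasible and over infeasible $j<t$ differ by $y_t$, so each is at least $\frac12\log t-O(1)$.
It follows that $p_3=O(t^{-2})$.
On the other hand, $p_1$ is bounded away from zero, so $|p_2-p_1|=p_1|e^{y_t}-1|$ is at least a positive constant times $1/t$.
By \eqref{eq:example}, both constraints are violated at every sufficiently large $t\notin\cN$.

At these iterations, the weights $(1,0)$ and $(0,1)$ are both admissible.
They change $\log(\pi_t(1|z)/\pi_t(2|z))$ by $-\tau_t$ and $+\tau_t$, respectively, while feasible steps leave it unchanged.
Since $\sum_{t\notin\cN}\tau_t=\infty$, we can use the first choice until this quantity is below $-1$, then the second until it is above $1$, and repeat forever.
Hence $\pi_t(\cdot|z)$ does not converge.
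\end{proof}

\end{document}
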